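# Recovering a kernel from its limiting eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flat limit, the eigenvectors of a smooth kernel matrix converge to discrete orthogonal polynomials. On the line, these limits do not depend on the kernel. We ask how much they reveal about the kernel in dimension $d\ge2$. We consider real, stationary, analytic, positive definite kernels whose spectral measure is not carried by an algebraic hypersurface. For each such kernel and each order, we show that the limiting eigenvectors on a single generic node set, if it is large enough, determine the Taylor polynomial of that order up to amplitude and length scale. No eigenvalues are needed. Genericity cannot be dropped: the conclusion fails for the Gaussian kernel on typical centrally symmetric node sets. Within the class of radial kernels, any $2p+1$ points on a half-parabola determine the Taylor polynomial of degree $2p$, again up to scale. For $p\geq 2$, no smaller node set does so through its leading-order eigenspaces.

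**Key words.** kernel matrices, flat limit, eigenvectors, inverse problems, multivariate orthogonal polynomials

**MSC codes.** 15A18, 15A29, 42C05, 47A55, 47B34

## 1. Introduction

Let $k$ be a positive definite function on $\mathbb R^d$ and let $\mathcal X=\{x_1,\dots,x_n\}$ be a set of distinct nodes. The kernel matrix

$$K(\varepsilon)=\big[k(\varepsilon(x_a-x_b))\big]_{a,b=1}^n \tag{1.1}$$

tends to a matrix of rank one in the flat limit $\varepsilon\to0$. For smooth kernels its eigenvalues fall into groups of orders $1,\varepsilon^2,\varepsilon^4,\dots$, and its eigenvectors converge.

Much of this picture is universal. The sizes of the groups, and the limiting subspace attached to each group, depend on the nodes alone. For $d=1$ every group has one element, so that all smooth non-degenerate kernels have the same limiting eigenvectors [1].

For $d\ge2$ the groups are larger. Usevich and Barthelmé [14] computed the individual limiting eigenvectors by means of their *Asymptotic Spectral Equivalent* (ASE). Inside each group, the kernel selects one orthonormal basis of a space of orthogonal polynomials. The selection is made by a Schur complement of the matrix of derivatives of $k$ at the origin.

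This raises a question that has no counterpart on the line: *do the limiting eigenvectors determine the kernel?* Replacing $k(x)$ by $c\,k(sx)$ does not change them, so amplitude and length scale are lost. One might expect to lose much more, since each Schur complement is seen only through its eigenvectors. For the analytic, non-degenerate kernels of Definition 2.1, and for $d\ge2$, we show that:

1. Two consecutive Schur complements, each known up to a scalar, determine all the preceding ones, and hence a Taylor polynomial of $k$ up to scale (Theorem 3.1).
2. Given $k$ and a large enough $p$, one generic set of $n\ge\binom{2p-1+d}{d}$ nodes identifies the Taylor polynomial of degree $2p$, up to scale, among all kernels of the class (Theorem 4.1). In particular, two kernels have the same limiting eigenvectors on all node sets only if they are rescalings of each other.
3. The asymmetry of the nodes is essential. On a typical centrally symmetric set, the Gaussian kernel shares these eigenvectors with a kernel that already differs from it at second order (Proposition 4.4).
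4. Among radial kernels, any $2p+1$ nodes on a half-parabola suffice, for all kernels at once. For $p\geq2$, the eigenspaces of the ASE on $2p$ nodes never suffice (Theorem 5.1).

**Relation to previous works.** The flat limit was first studied for interpolants [6, 12], where the limit may depend on the kernel when the nodes are degenerate. The orders of the eigenvalues were obtained in [12, 15, 1, 5], and the limiting eigenvectors in [1, 14]. All of these works go from the kernel to the limit. We know of no earlier result in the opposite direction.

Recovering a structured matrix from its eigenvectors, by solving a commutation equation, has been studied for graphs [4, 13]. In our problem the admissible matrices in each degree depend non-linearly on the unknowns of lower degree.

The identity behind Theorem 3.1 is one of the classical commutativity conditions for multivariate orthogonal polynomials [7, Ch. 3]. We run it backwards, in the spirit of Wendroff's theorem in one variable [16]. The use of a doubly transitive Galois group to show that roots behave alike is borrowed from enumerative geometry [9].

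Section 2 expresses the ASE in terms of moments. Section 3 treats the Schur complements of the kernel. Section 4 contains the main result, and section 5 deals with radial kernels. Two lemmas are proved in the Appendix.

## 2. Limiting eigenvectors and moment matrices

### 2.1. Notation and assumptions

We write

$$h_j=\binom{j+d-1}{d-1},\qquad N_j=\binom{j+d}{d}$$

for the numbers of monomials of degree $j$ and of degree at most $j$. A form (homogeneous polynomial) is identified with its vector of coefficients.

The Vandermonde blocks are $V_j=[x_a^\alpha]_{a\le n,\,|\alpha|=j}$. The nodes are *unisolvent at degree $j$* if $V_{\le j}=(V_0,\dots,V_j)$ has full column rank.

**Definition 2.1.** A kernel $k(x)=\int e^{i\omega\cdot x}\,d\nu(\omega)$ is *admissible* if the positive measure $\nu$ satisfies the following conditions:

- it is invariant under $\omega\mapsto-\omega$;
- $\int e^{\delta\|\omega\|}d\nu<\infty$ for some $\delta>0$;
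- no non-zero polynomial vanishes $\nu$-almost everywhere.

Two kernels *agree to order $2p$ up to scale* if $k'(x)=c\,k(sx)+O(\|x\|^{2p+2})$ for some $c,s>0$.

Admissible kernels are real and analytic. Examples are the Gaussian, the inverse multiquadrics, their anisotropic versions, and finite sums and products of these.

Let $m=(m_\gamma)_{|\gamma|\le2p}$ be a real sequence. Its *moment matrix* is $M=[m_{\alpha+\beta}]_{|\alpha|,|\beta|\le p}$, partitioned by degree. We call $m$ *positive* if $M$ is positive definite, and *even* if $m_\gamma=0$ for odd $|\gamma|$. For positive $m$ we set

$$\Sigma_j(m)=M_{j,j}-M_{j,<j}\,M_{<j,<j}^{-1}\,M_{<j,j},\qquad 0\le j\le p. \tag{2.1}$$

A *Hankel matrix* of degree $j$ is a matrix $\mathsf H(v)=[v_{\alpha+\beta}]_{|\alpha|=|\beta|=j}$. These matrices form a linear space $\mathcal H_j$ of dimension $h_{2j}$.

The first term in (2.1) is the Hankel matrix of the moments of order $2j$. The second term involves only moments of lower order. We shall use three elementary facts.

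- **(M1)** If two positive sequences coincide below order $2j$, their blocks $\Sigma_j$ differ by the Hankel matrix of the difference of their moments of order $2j$.
- **(M2)** An even positive sequence is determined by $\Sigma_0,\dots,\Sigma_p$. This follows from (M1) by induction.
- **(M3)** The *rescaling* $m_\gamma\mapsto cs^{|\gamma|}m_\gamma$, with $c,s>0$, multiplies $\Sigma_j$ by $cs^{2j}$.

Two sequences are attached to (1.1):

$$m_\gamma=\int\omega^\gamma d\nu,\qquad y_\gamma=\sum_{a=1}^n x_a^\gamma .$$

The first is even and positive. Two kernels agree to order $2p$ up to scale exactly when their sequences, truncated at order $2p$, are rescalings of each other.

The second is positive up to order $2p$ when the nodes are unisolvent at degree $p$. In general it is not even. We write

$$\Sigma_j=\Sigma_j(m),\qquad G_j=\Sigma_j(y),\qquad D_j=\operatorname{diag}(\alpha!)_{|\alpha|=j},\qquad \Lambda_j=D_j^{-1}\Sigma_jD_j^{-1}.$$

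Primes indicate the same objects for a second kernel $k'$.

### 2.2. The ASE of a stationary kernel matrix

The Wronskian matrix $W$ contains the Taylor coefficients of $(x,x')\mapsto k(x-x')$, namely

$$W_{\alpha\beta}=\frac{i^{|\alpha|}(-i)^{|\beta|}}{\alpha!\,\beta!}\,m_{\alpha+\beta}. \tag{2.2}$$

It is positive definite for admissible $k$.

Let $q$ be the least degree for which $V_{\le q}$ has rank $n$. Take a block QR factorisation $V_{\le q}=(Q_0,\dots,Q_q)R$, in which $Q_j$ has $\operatorname{rank}V_{\le j}-\operatorname{rank}V_{<j}$ columns. Let $S_0,\dots,S_q$ be the successive block Schur complements of the matrix $[R_{i,i}W_{i,j}R_{j,j}^{\mathsf T}]_{i,j}$.

**Theorem 2.2** (Usevich and Barthelmé [14, sections 5 and 6]). *For an admissible kernel, the ASE of $K(\varepsilon)$ is $\sum_j\varepsilon^{2j}Q_jS_jQ_j^{\mathsf T}$. That is, the eigenvalues in group $j$ are $\varepsilon^{2j}(\tilde\lambda+O(\varepsilon))$, where $\tilde\lambda$ runs through the eigenvalues of $S_j$. The corresponding limiting eigenvectors are the images under $Q_j$ of an orthonormal eigenbasis of $S_j$.*

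The matrices $Q_j$ do not depend on the kernel. If $S_j$ has simple eigenvalues, it determines the limiting eigenvectors of group $j$. Limiting eigenvectors are always understood up to sign and order.

**Definition 2.3.** Two kernels are *aligned on $\mathcal X$ up to degree $p$* if $S_jS_j'=S_j'S_j$ for all $j\le p$.

Kernels with the same limiting eigenvectors in groups $0,\dots,p$ are aligned up to degree $p$, whether or not there are repeated eigenvalues.

**Lemma 2.4.** *If the nodes are unisolvent at degree $j$, then*

$$S_j=R_{j,j}\Lambda_jR_{j,j}^{\mathsf T},\qquad R_{j,j}^{\mathsf T}R_{j,j}=G_j .$$

*Consequently $S_j$ and $S_j'$ commute if and only if*

$$\Lambda_jG_j\Lambda_j'=\Lambda_j'G_j\Lambda_j. \tag{2.3}$$

*Proof.* The blocks $R_{i,i}$ with $i\le j$ are invertible. Hence $S_j$ is the congruence by $R_{j,j}$ of the $j$-th Schur complement of $W$. The powers of $i$ in (2.2) are constant on blocks and cancel, so that this Schur complement is $\Lambda_j$.

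The moment matrix of $y$ up to degree $j$ is $V_{\le j}^{\mathsf T}V_{\le j}$, and the QR factorisation gives its block Cholesky factorisation. This yields the formula for $G_j$. Finally, $S_jS_j'=R_{j,j}\Lambda_jG_j\Lambda_j'R_{j,j}^{\mathsf T}$. ∎

## 3. Two consecutive blocks determine the kernel

For $d=1$ the blocks $\Sigma_j$ are arbitrary positive numbers. For $d\ge2$ they are strongly constrained.

**Theorem 3.1.** *Let $d\ge2$ and $p\ge1$, and let $m,m'$ be even positive sequences of order $2p$.*

1. *For $2\le j\le p$, the matrix $\Sigma_j$ is not Hankel.*
2. *If $\Sigma_p'$ is a multiple of $\Sigma_p$ and $\Sigma_{p-1}'$ is a multiple of $\Sigma_{p-1}$, then $m'$ is a rescaling of $m$.*

*Proof.* Let $Z_a$ denote multiplication by $\omega_a$, from forms of one degree to forms of the next. We first show that, for $2\le j\le p$,

$$Z_1^{\mathsf T}\Sigma_jZ_2-Z_2^{\mathsf T}\Sigma_jZ_1=\Sigma_{j-1}\,\mathcal E(\Sigma_{j-2}^{-1})\,\Sigma_{j-1},\qquad \mathcal E(Y)=Z_2YZ_1^{\mathsf T}-Z_1YZ_2^{\mathsf T}. \tag{3.1}$$

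Let $L$ be the linear functional with $L(\omega^\gamma)=m_\gamma$. For a form $f$ of degree $i\le p$, let $\hat f$ be $f$ minus its $L$-orthogonal projection on the polynomials of lower degree. For two forms of degree $i$ we have $L(\hat f\hat g)=f^{\mathsf T}\Sigma_ig$. Since $m$ is even, $\hat f$ has the same parity as $f$.

Take $f$ of degree $j-1$. The polynomial $\omega_a\hat f-\widehat{\omega_af}$ has degree less than $j$ and the parity of $j$. It is orthogonal to all polynomials of degree at most $j-3$. Therefore

$$\omega_a\hat f=\widehat{Z_af}+\widehat{C_af}$$

for a form $C_af$ of degree $j-2$. Pairing with $\hat g$, where $g$ has degree $j-2$, gives $C_a=\Sigma_{j-2}^{-1}Z_a^{\mathsf T}\Sigma_{j-1}$. For $f,g$ of degree $j-1$ we obtain

$$L(\omega_a\hat f\cdot\omega_b\hat g)=f^{\mathsf T}\big(Z_a^{\mathsf T}\Sigma_jZ_b+C_a^{\mathsf T}\Sigma_{j-2}C_b\big)g .$$

The left side is unchanged when $a$ and $b$ are exchanged. This proves (3.1).

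Next, identify a matrix $Y$ with the polynomial $\sum Y_{\alpha\beta}\,\omega^\alpha\eta^\beta$. Then $\mathcal E$ is multiplication by $\omega_2\eta_1-\omega_1\eta_2$, so $\mathcal E$ is injective. In particular the right side of (3.1) is not zero. The left side would vanish if $\Sigma_j$ were Hankel, which proves (1).

For (2), suppose that $\Sigma_j'=c_j\Sigma_j$ and $\Sigma_{j-1}'=c_{j-1}\Sigma_{j-1}$, where $j\geq2$. Compare (3.1) for the two sequences. The injectivity of $\mathcal E$ gives

$$\Sigma_{j-2}'=c_{j-2}\Sigma_{j-2},\qquad c_{j-2}=c_{j-1}^2/c_j .$$

By downward induction, $\Sigma_j'=c_j\Sigma_j$ for all $j\le p$, and the positive numbers $c_j$ form a geometric progression $cs^{2j}$. We conclude by (M2) and (M3). ∎

## 4. Recovery from a single node set

### 4.1. Main result

Let $j_0$ be the least integer such that $h_{j_0}\ge3d+2$. Note that $j_0\ge2$. Put

$$p_0=j_0+2N_{j_0-1}+1 .$$

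**Theorem 4.1.** *Let $d\ge2$, $p\ge p_0$ and $n\ge N_{2p-1}$, and let $k$ be admissible. For all node sets outside a proper algebraic subset of $(\mathbb R^d)^n$, which depends on $k$, the matrices $S_0,\dots,S_p$ have simple eigenvalues. Moreover, for these node sets and every admissible $k'$, the following are equivalent:*

1. *$k$ and $k'$ have the same limiting eigenvectors in groups $0,\dots,p$;*
2. *$k$ and $k'$ are aligned up to degree $p$;*
3. *$k$ and $k'$ agree to order $2p$ up to scale.*

The proof is given in section 4.4. Taylor polynomials of degree less than $2p_0$ are recovered by applying the theorem with $p=p_0$.

**Corollary 4.2.** *Let $d\ge2$. Two admissible kernels have the same limiting eigenvectors on every node set if and only if $k'(x)=c\,k(sx)$ for some $c,s>0$.*

*Proof.* If the limiting eigenvectors coincide, Theorem 4.1 shows that the kernels agree up to scale to every order. The constants $c$ and $s$ are fixed by the terms of order $0$ and $2$, and both kernels are analytic. Conversely, rescaling the kernel replaces $K(\varepsilon)$ by $cK(s\varepsilon)$. ∎

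**Remark 4.3** (On the thresholds). A generic set of at most $N_{p-1}$ nodes has no group $p$, so its ASE does not involve the moments of order $2p$. Since $N_{2p-1}\le2^dN_{p-1}$, the number of nodes in Theorem 4.1 is within a factor $2^d$ of what a generic set needs.

Some lower bound on $p$ is necessary. For $p=1$, stretching a Gaussian kernel along the principal axes of the nodes preserves alignment. Our value is $p_0=64$ for $d=2$, $p_0=45$ for $d=3$, and $p_0=2d+5$ for $d\ge6$. We do not claim that it is sharp.

### 4.2. Symmetric node sets are exceptional

The proof of Theorem 4.1 exploits the fact that the nodes have odd moments, whereas a real kernel has none. The next result shows that this is not an artefact of the method.

**Proposition 4.4.** *Let $k(x)=e^{-\|x\|^2/2}$ and $p\ge1$. Let $\mathcal X=-\mathcal X$ be unisolvent at degree $2p$. There is an admissible kernel $k'$ such that*

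$$S_j'=S_j^2\qquad(0\le j\le p).$$

*Unless $\sum_ax_ax_a^{\mathsf T}$ is a multiple of the identity, $k$ and $k'$ do not agree to order $2$ up to scale.*

*Proof.* Here $\nu$ is the standard Gaussian measure. By unisolvence there are real numbers $c_a$ with $\sum_ac_ax_a^\gamma=m_\gamma$ for $|\gamma|\le2p$. For small $t>0$, the measure

$$t\nu+\sum_a(1-tc_a)\,\delta_{x_a}$$

is positive, and its moments up to order $2p$ are the $y_\gamma$. Since $y$ is even, the symmetrisation $\nu'$ of this measure has the same moments up to that order. It defines an admissible kernel with $\Sigma_j'=G_j$.

The orthogonality of the Hermite polynomials gives $\Sigma_j=D_j$, so that $\Lambda_j=D_j^{-1}$. By Lemma 2.4,

$$S_j'=R_{j,j}D_j^{-1}R_{j,j}^{\mathsf T}R_{j,j}D_j^{-1}R_{j,j}^{\mathsf T}=S_j^2 .$$

The last assertion holds because the matrix of second moments of $\nu'$ is $\sum_ax_ax_a^{\mathsf T}$. ∎

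Thus $S_j$ and $S_j'$ have the same eigenspaces, and even list them in the same order.

### 4.3. Varying the highest moments of the nodes

Fix $j\ge1$ and a positive sequence $y$ of order $2j-2$. We regard the next moments

$$u=(y_\gamma)_{|\gamma|=2j-1},\qquad v=(y_\gamma)_{|\gamma|=2j}$$

as variables. They affect $G_j$ and none of the earlier blocks. Let $\mathsf M(u)=[u_{\alpha+\beta}]_{|\alpha|=j,\,|\beta|=j-1}$. By (2.1), $G_j$ is the polynomial matrix

$$G(u,v)=\mathsf H(v)-\mathsf M(u)\,\Gamma\,\mathsf M(u)^{\mathsf T}+E(u). \tag{4.1}$$

Here $E$ is affine in $u$. The matrix $\Gamma$ is the last diagonal block of the inverse of the fixed moment matrix, so it is positive definite.

Let $\Lambda$ be any positive definite matrix of size $h_j$, and set

$$A(u,v)=\Lambda^{1/2}G(u,v)\Lambda^{1/2}.$$

The following two lemmas, for $d\ge2$, are proved in the Appendix.

**Lemma 4.5.** *The characteristic polynomial of $A$ is irreducible over the field $\mathbb F=\mathbb R(u,v)$, and its Galois group is doubly transitive.*

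**Lemma 4.6.** *If $j\ge2$, the differential of $(u,v)\mapsto G(u,v)$ has rank at least $h_{2j}+2h_j-3d-1$ at some point.*

Together they show that a small linear space of matrices generically contains no non-trivial solution of (2.3).

**Proposition 4.7.** *Let $j\ge j_0$, and let $\mathcal B$ be a linear space of symmetric $h_j\times h_j$ matrices with $\dim\mathcal B\le h_{2j}+1$. For $(u,v)$ outside an algebraic hypersurface, every $B\in\mathcal B$ such that $\Lambda GB=BG\Lambda$ is a multiple of $\Lambda$.*

*Proof.* Put $\mathcal T=\Lambda^{-1/2}\mathcal B\Lambda^{-1/2}$. We must show that, generically, only scalar matrices in $\mathcal T$ commute with $A(u,v)$.

The equation $AT=TA$, with $T\in\mathcal T$, is a linear system whose coefficients are polynomials in $(u,v)$. Outside a hypersurface, its solution space has the same dimension as its solution space over $\mathbb F$. If the claim fails, there is therefore a non-scalar polynomial matrix $T(u,v)$, with values in $\mathcal T$, that commutes with $A(u,v)$.

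By Lemma 4.5, $\mathbb F[A]$ is a field of degree $h_j$ over $\mathbb F$. It is also the full commutant of $A$, so it contains $T$. In a doubly transitive group the stabiliser of a point is a maximal subgroup. Hence there is no field strictly between $\mathbb F$ and $\mathbb F[A]$, and $\mathbb F[T]=\mathbb F[A]$. It follows that $T(u,v)$ has $h_j$ distinct eigenvalues outside a hypersurface.

Thus, for $(u,v)$ in a dense open set, $A(u,v)$ belongs to

$$\mathcal U=\{A:\ AT=TA\text{ for some }T\in\mathcal T\text{ of norm one with simple eigenvalues}\}.$$

The commutant of each such $T$ has dimension $h_j$. The semialgebraic set $\mathcal U$ therefore has dimension at most

$$(\dim\mathcal B-1)+h_j\le h_{2j}+h_j .$$

On the other hand, the rank bound in Lemma 4.6 holds on a dense open set. So $\mathcal U$ contains a manifold of dimension $h_{2j}+2h_j-3d-1$. This forces $h_j\le3d+1$, contrary to $j\ge j_0$. ∎

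### 4.4. Proof of Theorem 4.1

We use the standard dimension theory of semialgebraic sets [2, sections 2.8 and 9.3], and in particular the following facts.

- Injective semialgebraic maps preserve dimension.
- If a set maps to a set of dimension $b$ with fibres of dimension at most $e$, its dimension is at most $b+e$.
- If a set of dimension at most $b+e$ maps to $\mathbb R^b$, almost every fibre has dimension at most $e$, and is empty if $e<0$.
- A semialgebraic set of measure zero lies in an algebraic hypersurface.

We first work with arbitrary positive sequences $y$ of order $2p$ with $y_0=n$, and return to the nodes at the end.

For $j\le p$, let $\mathcal N_j(y)$ be the set of even positive sequences $m'$ of order $2j$ that satisfy (2.3) in all degrees up to $j$ and are not rescalings of $m$. Let $\mathcal N_j^*(y)$ be the subset on which $\Sigma_j'$ is not a multiple of $\Sigma_j$. Both sets depend only on the moments of $y$ up to order $2j$. We will show that $\mathcal N_p(y)$ is empty for almost every $y$.

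All the conditions on $y$ below are semialgebraic. By Fubini's theorem, a condition in degree $j$ holds for almost every $y$ if it holds for almost every $(u,v)$ whenever the lower moments are fixed.

*Step 1: the initial dimension.* By Lemma 4.5 with $\Lambda=\Lambda_j$, for almost every $y$ the matrices $A_j=\Lambda_j^{1/2}G_j\Lambda_j^{1/2}$, $j\le p$, have simple eigenvalues.

Equation (2.3) says that $\Lambda_j^{-1/2}\Lambda_j'\Lambda_j^{-1/2}$ commutes with $A_j$. It therefore confines $\Sigma_j'$ to a linear space of dimension $h_j$. By (M2),

$$\dim\mathcal N_{j_0-1}(y)\le h_0+\dots+h_{j_0-1}=N_{j_0-1}. \tag{4.2}$$

*Step 2: for $j_0\le j\le p$ and almost every $y$, truncation maps $\mathcal N_j(y)$ injectively into $\mathcal N_{j-1}(y)$.*

Consider two even positive extensions of the same sequence of order $2j-2$, both satisfying (2.3) in degree $j$. By (M1), their blocks of degree $j$ differ by a Hankel matrix $H$. Since (2.3) is linear in $\Lambda_j'$, the matrix $D_j^{-1}HD_j^{-1}$ also satisfies it.

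Apply Proposition 4.7 with $\Lambda=\Lambda_j$ and $\mathcal B=D_j^{-1}\mathcal H_jD_j^{-1}$. For almost every $(u,v)$, every such $H$ is a multiple of $\Sigma_j$. By Theorem 3.1(1), $H=0$, so the two extensions coincide.

In particular, a truncated rescaling of $m$ extends only to the same rescaling of $m$. Truncation therefore does send $\mathcal N_j(y)$ into $\mathcal N_{j-1}(y)$.

*Step 3: for $j_0\le j\le p$ and almost every $y$, the set $\mathcal N_j^*(y)$ is empty or has smaller dimension than $\mathcal N_{j-1}(y)$.*

Fix the moments of $y$ up to order $2j-2$. This fixes $\mathcal N_{j-1}$, which we may assume to be non-empty by Step 2. Let $\mathcal I$ be the set of pairs $(m',(u,v))$ such that $m'\in\mathcal N_{j-1}$ has an extension in $\mathcal N_j^*$ for this value of $(u,v)$.

For fixed $m'$, (M1) shows that the matrices $\Lambda_j'$ of all its even extensions lie in one linear space of dimension at most $h_{2j}+1$. By Proposition 4.7, the fibre of $\mathcal I$ over $m'$ lies in a hypersurface. Hence

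$$\dim\mathcal I\le\dim\mathcal N_{j-1}+h_{2j-1}+h_{2j}-1 .$$

For almost every $(u,v)$, the fibre of $\mathcal I$ over $(u,v)$ is thus empty or has dimension less than $\dim\mathcal N_{j-1}$. By Step 2, $\mathcal N_j^*$ injects into this fibre.

*Step 4: descent.* Let $j_0\le j<p$ and $m'\in\mathcal N_{j+1}(y)$. By Theorem 3.1(2), either $m'\in\mathcal N_{j+1}^*(y)$, or the truncation of $m'$ belongs to $\mathcal N_j^*(y)$.

Steps 2 and 3 now show that $\mathcal N_{j+1}(y)$ is empty or has smaller dimension than $\mathcal N_{j-1}(y)$. The dimension therefore drops at least once every two degrees. By (4.2), $\mathcal N_{p_0}(y)$ is empty, and so is $\mathcal N_p(y)$ by Step 2.

*Step 5: return to the nodes.* The exceptional sequences $y$ lie in an algebraic hypersurface. Consider the polynomial map

$$(x_1,\dots,x_n)\mapsto(y_\gamma)_{1\le|\gamma|\le2p}.$$

A linear form that annihilates the range of its differential corresponds to a polynomial of degree at most $2p$, without constant term, whose gradient vanishes at every node. If the nodes are unisolvent at degree $2p-1$, this polynomial is zero. Such nodes exist because $n\ge N_{2p-1}$.

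The image of the map thus contains an open set, and the preimage of the hypersurface is a proper algebraic subset. We enlarge this subset to include the configurations that have repeated nodes or are not unisolvent at degree $p$.

Outside this set, $S_j$ is similar to $A_j$ and has simple eigenvalues for $j\le p$. Statement (1) always implies (2). Statement (2) implies (3), by Lemma 2.4 and the emptiness of $\mathcal N_p(y)$. Finally, (3) gives $S_j'=cs^{2j}S_j$, which implies (1) because the eigenvalues are simple. ∎

## 5. Radial kernels

A radial kernel has only one new Taylor coefficient in each even degree. Far fewer nodes are then needed, and they can be given explicitly. The optimal sets below are not unisolvent, so we use Theorem 2.2 in its general form.

**Theorem 5.1.** *Let $d\ge2$ and $p\ge2$.*

1. *Let $n\ge2p+1$ and $x_a=(t_a,t_a^2,0,\dots,0)$, where $0<t_1<\dots<t_n$. Two admissible radial kernels have the same limiting eigenvectors in groups $0,\dots,p$ if and only if they agree to order $2p$ up to scale.*
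2. *There are two admissible radial kernels that do not agree to order $2p$ up to scale, but for which $S_j$ and $S_j'$ have the same eigenspaces, for every $j$, on every set of at most $2p$ nodes.*

For $d=2$ and $j\ge1$ we introduce the numbers

$$a_j=\min_{\phi}\int\phi(\omega_2)^2\,d\nu,\qquad b_j=\min_{\pi}\int\omega_1^2\,\pi(\omega_2)^2\,d\nu,$$

where $\phi$ and $\pi$ are monic polynomials of degrees $j$ and $j-1$. The proof will show that, on the parabola, the limiting eigenvectors of group $j$ measure exactly the ratio $a_j/b_j$.

**Example 5.2.** Write $k(x)=\psi_0+\psi_2\|x\|^2+\psi_4\|x\|^4+\cdots$. Then

$$\frac{a_2}{b_2}=3-\frac{\psi_2^2}{2\psi_0\psi_4}.$$

This ratio is $2$ for the Gaussian, $5/2$ for $(1+\|x\|^2)^{-1}$ and $8/3$ for $(1+\|x\|^2)^{-1/2}$. The last two limiting eigenvectors on five nodes of the half-parabola already distinguish these three kernels.

**Lemma 5.3.** *For an admissible radial kernel on $\mathbb R^2$ and $j\ge2$, we have $a_j<(2j-1)b_j$.*

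*Proof.* By rotation invariance, $\int(\omega_1\partial_2-\omega_2\partial_1)\Phi\,d\nu=0$ for every polynomial $\Phi$. Taking $\Phi=\omega_1f(\omega_2)$ gives

$$\int\omega_2f(\omega_2)\,d\nu=\int\omega_1^2\,\dot f(\omega_2)\,d\nu, \tag{5.1}$$

where the dot denotes the derivative.

Let $\pi$ be the minimiser for $b_j$. It is orthogonal, for the measure $\omega_1^2\nu$, to all polynomials in $\omega_2$ of lower degree. Applying (5.1) to $f=\omega_2\pi^2$ and to $f=\pi\dot\pi$, we obtain

$$\int(\omega_2\pi)^2\,d\nu=(2j-1)b_j,\qquad \int(\omega_2\pi)\,\dot\pi\,d\nu=\int\omega_1^2\dot\pi^2\,d\nu>0 .$$

The first identity gives $a_j\le(2j-1)b_j$. The second shows that $\omega_2\pi$ is not orthogonal to all polynomials of lower degree. It is therefore not the minimiser for $a_j$, and the inequality is strict. ∎

*Proof of Theorem 5.1.* (1) Restricting the kernels to the plane of the nodes, we may assume that $d=2$.

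On the parabola, the polynomials of degree at most $j$ are the polynomials in $t$ of degree at most $2j$. Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials in $t$ on the nodes, with positive leading coefficients. We may take $Q_0=\varphi_0$ and $Q_j=(\varphi_{2j-1},\varphi_{2j})$ for $1\le j\le p$.

Only two columns of $R_{j,j}=Q_j^{\mathsf T}V_j$ are non-zero. They belong to the exponents $(1,j-1)$ and $(0,j)$, which give $t^{2j-1}$ and $t^{2j}$. These columns form the matrix

$$\hat R_j=\begin{pmatrix}r_j&r_j\sigma_j\\0&\tilde r_j\end{pmatrix},\qquad r_j,\tilde r_j>0,$$

where $\sigma_j$ is the sum of the zeros of $\varphi_{2j}$. The zeros lie in $[t_1,t_n]$, so $\sigma_j>0$.

Consequently $S_j$ is the congruence by $\hat R_j$ of a Schur complement of a principal submatrix of $W$. This submatrix is indexed by the monomials $\omega_2^i$ and $\omega_1\omega_2^{i-1}$ of degree at most $j$. The two families are orthogonal for $\nu$, by parity in $\omega_1$. Hence

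$$S_j=\hat R_j\operatorname{diag}\!\Big(\frac{b_j}{(j-1)!^2},\frac{a_j}{j!^2}\Big)\hat R_j^{\mathsf T}.$$

The off-diagonal entry of $S_j$ is non-zero, so its eigenvalues are simple. This proves the "if" part, since agreement to order $2p$ up to scale makes $S_j'$ a multiple of $S_j$ for $j\le p$.

The off-diagonal entry of $\hat R_j^{\mathsf T}\hat R_j$ is also non-zero. Therefore $S_j$ and $S_j'$ commute if and only if

$$a_jb_j'=a_j'b_j. \tag{5.2}$$

Suppose that (5.2) holds for all $j\le p$. Rescale $k'$ so that $m'$ and $m$ coincide up to order $2$; this preserves (5.2). Assume inductively that they coincide below order $2j$, where $2\le j\le p$, and put $\tau=m'_{(2,2j-2)}-m_{(2,2j-2)}$.

By (5.1), $m'_{(0,2j)}-m_{(0,2j)}=(2j-1)\tau$. Since $a_j$ and $b_j$ are these highest moments minus functions of lower ones,

$$a_j'=a_j+(2j-1)\tau,\qquad b_j'=b_j+\tau .$$

Now (5.2) reads $\tau\,(a_j-(2j-1)b_j)=0$, and Lemma 5.3 gives $\tau=0$. For a rotation-invariant measure, the moment $m_{(2,2j-2)}$ determines all moments of order $2j$. This completes the induction.

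(2) The sizes of the groups form the Hilbert function of a graded algebra generated in degree one, namely the algebra of functions on $\mathcal X$ graded by polynomial degree. By Macaulay's theorem [3, Theorem 4.2.10], if a group of index $i\ge1$ has at most one element, then so do all later groups.

If group $j$ has two or more elements, we therefore have $n\ge2j+1$. For $n\le2p$, every $S_j$ with $j\ge p$ is thus a scalar. The remaining $S_j$ involve only moments of order at most $2p-2$.

Let $\nu$ be the standard Gaussian measure. Choose a bounded radial function $g$ that is $\nu$-orthogonal to $\|\omega\|^{2i}$ for $i<p$, but not for $i=p$. Set $\nu'=(1+tg)\nu$ with small $t>0$. The two kernels have the same moments up to order $2p-2$, and different moments of order $2p$. They do not agree to order $2p$ up to scale, because equality at orders $0$ and $2$ forces $c=s=1$. ∎

## 6. Conclusion

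For admissible kernels, the universality of limiting eigenvectors is a one-dimensional phenomenon. In higher dimension the subspaces attached to the groups remain universal. The bases inside them, on a large generic node set, encode a Taylor polynomial of the kernel up to scale.

Our results concern exact identifiability, and we have not estimated the sensitivity of the recovery to noise. For non-radial kernels two questions remain open: the least possible value of $p_0$, and whether one node set can serve for all kernels at once, as the half-parabola does in the radial case.

## 7. Appendix

Throughout, $h=h_j$, and $e_i(\theta)=(\theta^\alpha)_{|\alpha|=i}$ for $\theta\in\mathbb R^d$. As $\theta$ varies, these vectors span $\mathbb R^{h_i}$.

*Proof of Lemma 4.5.* We use the specialisation theorem for Galois groups [10, Ch. VII, §2]. Let $f$ be a monic polynomial over an integrally closed domain, and let a homomorphism from this domain to a field send $f$ to a separable polynomial $\bar f$. Then, for a suitable labelling of the roots, the Galois group of $\bar f$ is a subgroup of that of $f$.

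Introduce an indeterminate $s$ and put

$$\tilde A=\Lambda^{1/2}\big(\mathsf H(v)+s\,G(u,0)\big)\Lambda^{1/2}=s\,A(u,v/s).$$

The entries of $\tilde A$ lie in $\mathbb R[s,u,v]$. Since $s$ is transcendental over $\mathbb R(u,v/s)$, the characteristic polynomials of $\tilde A$ and $A$ have the same Galois group.

Choose $\theta_1,\dots,\theta_h$ so that the vectors $\xi_i=\Lambda^{1/2}e_j(\theta_i)$ are linearly independent and no two of them are orthogonal. Each of these requirements excludes only a proper algebraic subset. Let $\Theta$ be the Gram matrix of the $\xi_i$.

For $r\in\{h-1,h\}$ and indeterminates $w_1,\dots,w_r$, specialise

$$s=0,\qquad u=0,\qquad v=\sum_{i\le r}w_ie_{2j}(\theta_i).$$

The matrix $\tilde A$ becomes $\sum_{i\le r}w_i\xi_i\xi_i^{\mathsf T}$. Its characteristic polynomial is $\lambda^{h-r}f_r$, where

$$f_r(\lambda,w)=\sum_{I\subset\{1,\dots,r\}}(-1)^{|I|}\lambda^{r-|I|}\det\Theta_{I,I}\prod_{i\in I}w_i .$$

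We claim that $f_r$ is irreducible over $\mathbb R(w)$. Otherwise, by Gauss's lemma, it is a product of two polynomials in $(\lambda,w)$ that are monic and of positive degree in $\lambda$. Both factors are homogeneous. Neither is a power of $\lambda$, because $f_r(0,w)\ne0$. Each $w_i$ occurs in exactly one factor, since $f_r$ has degree one in $w_i$.

Take $w_i$ from the first factor and $w_l$ from the second. Set $\lambda=1$ and all other variables to zero. Then

$$1-\Theta_{ii}w_i-\Theta_{ll}w_l+(\Theta_{ii}\Theta_{ll}-\Theta_{il}^2)\,w_iw_l$$

is the product of a function of $w_i$ and a function of $w_l$. This forces $\Theta_{il}=0$, a contradiction.

Both specialised polynomials are therefore separable. The case $r=h$ shows that the Galois group is transitive. The case $r=h-1$ gives a subgroup that fixes one root and is transitive on the others. The group is thus doubly transitive. ∎

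*Proof of Lemma 4.6.* In (4.1), the derivatives with respect to $v$ span $\mathcal H_j$. It is enough to find a point where the derivative with respect to $u$ has rank at least $2h-3d-1$ modulo $\mathcal H_j$.

We may ignore $E(u)$. Indeed, evaluate the derivative at $tu$, divide by $t$, let $t\to\infty$, and use the lower semicontinuity of the rank. It remains to study the linear map

$$z\longmapsto\mathsf M(z)\,\Gamma\,\mathsf M(u)^{\mathsf T}+\mathsf M(u)\,\Gamma\,\mathsf M(z)^{\mathsf T}. \tag{7.1}$$

Regard $q_\theta=\Gamma e_{j-1}(\theta)$ as a form of degree $j-1$. These forms span all forms of that degree. Fix $\theta_1\ne0$. Each irreducible factor of $q_{\theta_1}$ divides $q_\theta$ only for $\theta$ in a proper algebraic subset. We can therefore choose $\theta_2$, linearly independent of $\theta_1$, such that $q_1=q_{\theta_1}$ and $q_2=q_{\theta_2}$ are coprime.

Take $u=e_{2j-1}(\theta_1)+e_{2j-1}(\theta_2)$ and write $\zeta_i=e_j(\theta_i)$. Then $\Gamma\mathsf M(u)^{\mathsf T}=q_1\zeta_1^{\mathsf T}+q_2\zeta_2^{\mathsf T}$, and (7.1) is the composition

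$$z\longmapsto(\ell_1,\ell_2)=(\mathsf M(z)q_1,\mathsf M(z)q_2)\longmapsto\sum_{i=1}^2\big(\ell_i\zeta_i^{\mathsf T}+\zeta_i\ell_i^{\mathsf T}\big).$$

The first map is the transpose of $(f_1,f_2)\mapsto q_1f_1+q_2f_2$, defined on pairs of forms of degree $j$. By coprimality, the kernel of the latter consists of the pairs $(q_2g,-q_1g)$ with $g$ linear. The first map therefore has rank $2h-d$.

Since $\zeta_1$ and $\zeta_2$ are independent, the kernel of the second map is the line spanned by $(\zeta_2,-\zeta_1)$. So (7.1) has rank at least $2h-d-1$.

Finally, suppose that $\mathsf H(v)$ lies in the range of (7.1). Regarded as a functional on forms of degree $2j$, $v$ annihilates $fg$ whenever $f$ and $g$ are forms of degree $j$ that both vanish at $\theta_1$ and $\theta_2$.

Choose coordinates in which $\theta_1,\theta_2$ are the first two basis vectors. A monomial $x^\gamma$ of degree $2j$ with $\gamma_1,\gamma_2\le2j-2$ is such a product $fg$. To see this, list its $2j$ factors in the order of the variables and assign them alternately to $f$ and $g$. The first two variables then have exponent at most $j-1$ in each of $f$ and $g$.

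Only $2d$ monomials of degree $2j$ remain. The range of (7.1) thus meets $\mathcal H_j$ in dimension at most $2d$, and its rank modulo $\mathcal H_j$ is at least $2h-3d-1$. ∎

Background on the Hankel (catalecticant) matrices used here can be found in [8], and on analytic eigendecompositions in [11].
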